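# Optimal Error Amplification in Proper Autoregressive Learning: Dimension, Horizon and Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A misspecified autoregressive model can be learned within a constant factor of the best-in-class squared Hellinger error, but efficient proper learners lose more. For binary linear models of dimension $d$ and horizon $H$, Jiang, Zhang, Li and Cai obtained the factor $O(\min\{d,\sqrt H\})$. They proved that $\sqrt H$ is necessary when $H$ is fixed and $d\to\infty$, and asked for the optimal factor as a function of both parameters.

We show that with a computational budget $2^{\Theta(k)}$, from polynomial up to $2^{\Theta(d)}$, the optimal factor is $\min\{d/k,\sqrt H\}$. This is exact up to constants for $k\le\sqrt{d/\log(2+H)}$, and up to $O((\log^*H)^2)$ otherwise. In particular, for $H\le\mathrm{poly}(d)$ and fixed accuracy, the optimal polynomial-time factor is $\Theta(\min\{d/\log d,\sqrt H\})$. Our learner keeps the earlier sample bound, and the lower bound is unconditional in the earlier oracle model. For explicitly given instances, we prove the matching polynomial-time bound under the randomized exponential time hypothesis, and the bound $\Omega(\min\{d^{1-\eta},\sqrt H\})$ under $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

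## 1 Introduction

An autoregressive model reuses one parameter at each of $H$ positions. When the data come from outside the model class, a rare trajectory therefore has $H$ opportunities to pull the fit in the wrong direction. Rohatgi et al. (2025) measure the damage by the approximation factor $C_{\rm apx}$ in
$$\mathsf h^2(P,\widehat P)\le\varepsilon+C_{\rm apx}\cdot\mathrm{OPT},$$
where $\mathsf h^2$ is squared Hellinger distance between trajectory laws and $\mathrm{OPT}$ is the best error in the class. A constant factor is statistically possible, while next-token objectives can incur $\Omega(H)$.

Jiang, Zhang, Li and Cai (2026), henceforth JZLC, gave a polynomial-time proper learner for binary linear models with factor $O(\min\{d,\sqrt H\})$. Their Label Cover reduction shows that $\sqrt H$ cannot be improved when the horizon is constant and the dimension grows. It does not cover a horizon polynomial in the dimension, and it does not show that the term $d$ is needed. We address their first open problem.

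> *How does the best factor of an efficient proper learner depend jointly on the dimension and the horizon?*

### 1.1 Our contributions

**A smaller factor from the same samples.** Theorem 1 replaces $d$ in the oracle inequality of JZLC by essentially $d/k$, at a cost of $2^{O(k)}$ in running time. Polynomial time thus gains a logarithm. When $d$ is of order $\log H$, the factor drops from $\log H$ to $O((\log^*H)^2)$.

**A matching unconditional lower bound.** With $2^k$ calls to the projection oracle, every proper learner has factor $\Omega(\min\{d/k,\sqrt H\})$, for all $d$ and $H$ (Theorem 2).

**Hardness without oracles.** Theorem 3 treats instances given by polynomial-time programs. Under the same assumption as JZLC, it extends their bound $\Omega(\sqrt H)$ from constant horizons to all $H\le d^{2-\eta}$, without using the PCP theorem.

For $H\le\mathrm{poly}(d)$, fixed accuracy and polynomial time, the orders of the factors compare as follows.

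| | JZLC | This paper |
|---|---|---|
| Upper bound | $\min\{d,\sqrt H\}$ | $\min\{d/\log d,\sqrt H\}$ |
| Lower bound, oracle model, unconditional | none | $\min\{d/\log d,\sqrt H\}$ |
| Lower bound, $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | $\sqrt H$ for constant $H$ | $\min\{d^{1-\eta},\sqrt H\}$ |
| Lower bound, randomized ETH | as above | $\min\{d/\log d,\sqrt H\}$ |

### 1.2 Technical overview

Suppose the part of the target that a comparator cannot explain has mass $\alpha$. A set of $m$ trajectories avoids it with probability about $e^{-m\alpha}$. If $d/r$ such clean trajectories sufficed for error $r$, then $2^{O(k)}$ guesses would reach $r=d\alpha/k$. However, the available likelihood analysis needs $d\log H/r$ trajectories, and this logarithm cancels the gain that polynomial time offers.

We therefore use the guessed trajectories only to build a confidence ellipsoid. Its squared radius is $O(d\log H)$, in a metric where a new trajectory has expected capped leverage $O(r)$. Gradient descent inside the ellipsoid reads each trajectory only until its score becomes large. It tolerates unscreened data at a cost of $\alpha$ times the radius. For large $k$ we instead refit repeatedly. Each refit replaces the overhead in the radius by its logarithm, and after $O(\log^*H)$ rounds the descent itself can run on guessed data.

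In the lower bounds the target consists of fair bits, and learning amounts to finding a sparse feasible parameter. The feasible set is generated by a body of dense points and one sparse point. A linear objective prefers the sparse point only if its support has unusually small overlap with the costlier half of the coordinates. Queries almost never achieve this for a random support. If supports are instead codewords of satisfying assignments, a list decoder finds all supports with small overlap, so projection takes polynomial time.

### 1.3 Related work

JZLC is the closest work. We use their learner as a warm start, together with four auxiliary facts stated in Section 3.1. Their small-dimension algorithm already searches for clean blocks. Guessing clean subsamples goes back at least to Fischler and Bolles (1981), and Berman and Karpinski (2002) obtained the ratio $d/\log d$ for minimizing the number of violated linear equations. Our ellipsoids use the inequality of Abbasi-Yadkori et al. (2011), whose logarithm is unavoidable for general adaptive designs (Lattimore, 2023). The descent is online gradient descent (Zinkevich, 2003). Chen et al. (2025) use normalized and truncated gradients to remove horizon dependence from coverage bounds. Xu et al. (2026) and Doron-Arad et al. (2026) study autoregressive learning under KL losses.

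Hiding a point outside a known body is a classical source of oracle lower bounds (Brieden et al., 2001). Using list decoding to turn such bounds into computational ones is due to Dobzinski and Vondrák (2012), who did so for submodular optimization. We use the codes of Parvaresh and Vardy (2005), as analyzed by Guruswami et al. (2009), and random tree codes with sequential decoding (Wozencraft, 1957). Song's recent $N^{1-\eta}$ hardness for nearest codeword (see Gao, 2026) also encodes assignments as sparse tables of powers. It concerns exact equations over finite fields, whereas we need real convex constraints at precision $H^{-1/2}$.

## 2 Problem formulation and main results

### 2.1 Model, data and error

We use the model of JZLC. A trajectory is a context $x$ followed by tokens $y_{1:H}\in\{0,1\}^H$. A feature map $\phi$ defines contrasts $z_h=\phi(x,y_{<h}1)-\phi(x,y_{<h}0)\in\mathbb R^d$. Under $Q_\theta$, the context has the same law as under the target $P$, and $y_h=1$ with conditional probability $\sigma(\langle\theta,z_h\rangle)$, where $\sigma$ is the logistic function.

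The parameter set $\Theta$ is nonempty, closed and convex, with
$$\|\theta\|_2,\ \|\phi\|_2\le\sqrt d,\qquad|\langle\theta,\phi\rangle|\le1 .$$
Thus $\kappa\le\sigma'\le1/4$ on feasible logits, where $\kappa=\sigma'(2)$. The learner receives independent samples from $P$ and oracles for $\phi$ and for Euclidean projection onto $\Theta$. In this oracle model, time counts arithmetic operations and oracle calls.

Let $\mathsf h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, and for $v\in\Theta$ put
$$\Delta_v=\mathsf h^2(P,Q_v),\qquad\mathrm{OPT}=\inf_v\Delta_v,\qquad\alpha_v=\int(p-2q_v)_+\le2\Delta_v .$$

A *proper* learner outputs $Q_\theta$ with $\theta\in\Theta$. A *mixture learner* outputs a mixture of such laws, with the parameter drawn independently of the context. Proper learners are a special case. A learner *has factor $\gamma$* if its output $\widehat Q$ satisfies $\mathsf h^2(P,\widehat Q)\le1/10+\gamma\,\mathrm{OPT}$ with probability at least $9/10$.

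Write $L_H=\log(2+H)$. Let $\log^*H$ be the least $j\ge1$ for which the $j$-fold logarithm of $H$ is at most one. The letter $C$ denotes universal constants that may change between occurrences.

### 2.2 Main results

**Theorem 1 (Trading time for amplification).** *Let $1\le k\le d$ and $0<\varepsilon,\delta<1/2$, and put*
$$\gamma_k=\min\Big\{d,\ \sqrt H,\ \frac dk+\sqrt{dL_H},\ (\log^*H)^2\,\frac dk\Big\}.$$
*There is a proper learner that uses*
$$O\Big(\frac{dL_H+\min\{d,\sqrt H\}\log(2/\delta)}{\varepsilon}\Big)$$
*trajectories and time $2^{O(k)}\mathrm{poly}(d,H,1/\varepsilon,\log(2/\delta))$. With probability at least $1-\delta$, its output satisfies*
$$\mathsf h^2(P,Q_{\widehat\theta})\le\varepsilon+C\inf_{v\in\Theta}\{\Delta_v+\gamma_k\alpha_v\}.$$

**Theorem 2 (Query lower bound).** *Let $k\ge1$ and $1\le\gamma\le10^{-6}\min\{d/k,\sqrt H\}$. No mixture learner making at most $2^k$ projection queries has factor $\gamma$ on all instances of dimension $d$ and horizon $H$. This holds even if it knows $P$ and $\phi$ and has unlimited time.*

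Put $\Lambda=\log(2dH/\varepsilon)$ with $\varepsilon\le1/10$. Apply Theorem 1 with $k=\min\{d,\lceil\Lambda\rceil\}$ and Theorem 2 with $k=\Theta(\Lambda)$. The optimal factor in polynomial time is then
$$\Theta\big(1+\min\{d/\Lambda,\sqrt H\}\big)$$
whenever $d\ge\Lambda^3$, and it is within $O((\log^*H)^2)$ of this expression for every $d$. The constant in the lower bound depends on the degree of the polynomial.

Call an instance *explicit* if the learner is also given programs that sample $P$, evaluate $\phi$ and project onto $\Theta$ within any error $\xi$. Their length and running time are bounded by a fixed polynomial in $d$, $H$ and $1/\xi$. The randomized exponential time hypothesis (ETH) asserts that, for some $c>0$, no bounded-error algorithm decides $n$-variable 3-SAT in time $O(2^{cn})$.

**Theorem 3 (Explicit lower bounds).** *Let $H(d)\le d^{O(1)}$ be computable in time $\mathrm{poly}(d)$. Suppose a polynomial-time mixture learner with efficiently samplable output has factor $\gamma(d)\ge1$ on explicit instances of dimension $d$ and horizon $H(d)$, for all large $d$.*

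*(a) If $\gamma(d)\le10^{-6}\min\{d^{1-\eta},\sqrt{H(d)}\}$ for a fixed $\eta\in(0,1)$ and all large $d$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) If $\gamma(d)=o(\min\{d/\log d,\sqrt{H(d)}\})$, then randomized ETH is false.*

## 3 Proper learning with a time budget

### 3.1 Preliminaries

Fix $v\in\Theta$ with $\alpha_v\le1/4$. The design matrix of a trajectory is $A=\sum_hz_hz_h^\top$, and $\|u\|_M^2=u^\top Mu$. We use the following results of JZLC.

- **(F1)** (Their Theorem 1.) Theorem 1 holds in polynomial time with $\min\{d,\sqrt H\}$ in place of $\gamma_k$.
- **(F2)** (Section 3.4.) For $w\in\Theta$, $\mathbb E_{Q_v}\min\{1,\|w-v\|_A^2\}\le C\mathsf h^2(Q_v,Q_w)$.
- **(F3)** (Lemma A.1.) Let $A_1,\dots,A_{2N}$ be i.i.d. positive semidefinite $d\times d$ matrices, $N\ge2$. Let $D=R_0+\sum_{i\le N}A_i$ for a fixed $R_0\succ0$. Then $\sum_{i>N}\min\{1,\operatorname{tr}(D^{-1}A_i)\}\le C(d+t)$ except with probability $Ce^{-t}$.
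- **(F4)** (Appendix A.5.) One can write $P=(1-\alpha_v)P_0+\alpha_vP_1$ with $dP_0/dQ_v\le4$ and $\chi^2(P_0,Q_v)\le C\Delta_v$.
- **(F5)** (Appendix A.6, based on Baraud and Birgé, 2018.) Take candidates $\theta_i$, weights $\pi_i>0$ of total at most one, and $n$ fresh trajectories. Except with probability $e^{-t}$, a polynomial-time rule selects a candidate of error at most $C\min_i\{\mathsf h^2(P,Q_{\theta_i})+(\log(2/\pi_i)+t)/n\}$.

We call a draw from $P_0$ *clean*. As JZLC observe, Cauchy–Schwarz and (F4) give, for every event $E$,
$$P_0^{\otimes m}(E)^2\le e^{Cm\Delta_v}\,Q_v^{\otimes m}(E).\tag{1}$$

For adapted $X_i\in[0,1]$ with conditional means $m_i$, each of
$$\sum X_i\le2\sum m_i+t,\qquad\sum m_i\le2\sum X_i+2t\tag{2}$$
fails with probability at most $e^{-t}$. Indeed, conditionally $\mathbb Ee^{X_i}\le e^{2m_i}$ and $\mathbb Ee^{-X_i}\le e^{-m_i/2}$. Finally, for laws $Q,Q'$ and $0\le f\le1$,
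$$\mathbb E_Qf\le2\mathbb E_{Q'}f+2\mathsf h^2(Q,Q').\tag{3}$$

### 3.2 A confidence ellipsoid from few clean trajectories

For $M\succ0$ define the expected capped leverage
$$\mu(M)=\mathbb E_{P_0}\min\{1,\operatorname{tr}(M^{-1}A)\}.$$
The *$M$-prefix* of a trajectory consists of the positions $h$ with $\sum_{j\le h}\|z_j\|_{M^{-1}}^2\le1$. Membership of $h$ is determined before $y_h$ is drawn. Let $A^M$ be the design matrix of this prefix.

Given $N$ trajectories, $\mathrm{Refit}(a,M,L)$ returns a pair $(a',M')$. Here $M'=M/L+\sum_iA_i^M$, and $a'$ minimizes over $\Theta$, within additive error one,
$$F(\theta)=\frac{\|\theta-a\|_M^2}{2L}+\sum_{i=1}^N\big(\text{log loss of $\theta$ on the $M$-prefix of trajectory $i$}\big).$$

For a large constant $C_1$, define
$$\lambda_0=C_1H^2,\qquad\lambda_{j+1}=C_1\log(2+\lambda_j).$$
The *$J$-round fit* starts from $a_0\in\Theta$ and uses $J+1$ batches of $N$ trajectories. The first gives $M_0=I+\sum_iA_i$. The others give $(a_{j+1},M_{j+1})=\mathrm{Refit}(a_j,M_j,J\lambda_j)$ for $0\le j<J$.

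**Lemma 3.1.** *Let $\Delta_v\le r\le1/4$, $N=\lceil2Jd/r\rceil$ and $\mathsf h^2(Q_{a_0},Q_v)\le C_0\sqrt H\,r$. Take $C_1$ sufficiently large in terms of $C_0$. On independent clean trajectories, except with probability $(J+1)e^{-10d}$,*
$$\|a_J-v\|_{M_J}^2\le J\lambda_Jd,\qquad\mu(M_J)\le Cr .$$

The proof is in Appendix A.1. Note that $\lambda_1=O(L_H)$. There is also a constant $C_2$ such that $\lambda_j>C_2$ implies $\lambda_{j+2}\le\log\lambda_j$. Hence the first index $J_H\ge1$ with $\lambda_{J_H}\le C_2$ satisfies $J_H=O(\log^*H)$.

### 3.3 Descent with stopped scores

The *stopped score* $g(w,o)$ of a trajectory $o$ adds the vectors $z_h(\sigma(\langle w,z_h\rangle)-y_h)$ in order along its $M$-prefix. It stops immediately after the first partial sum whose $M^{-1}$-norm exceeds one. Each term has norm at most one, so $\|g\|_{M^{-1}}\le2$.

On trajectories $o_1,\dots,o_T$, the procedure $\mathrm{Descend}(a,M,R)$ sets $w_1=a$ and
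$$w_{i+1}=\Pi\big(w_i-\kappa M^{-1}g(w_i,o_i)\big),$$
where $\Pi$ projects in the $M$-norm onto $\{w\in\Theta:\|w-a\|_M\le R\}$.

**Lemma 3.2.** *Fix $a\in\Theta$, $M\succ0$ and $R,t\ge1$ with $\|a-v\|_M\le R$. Suppose $n_1$ of the $T$ trajectories have fixed positions and arbitrary fixed values, and the others are independent and clean. Except with probability $e^{-t}$,*
$$\frac1T\sum_{i=1}^T\mathsf h^2(Q_v,Q_{w_i})\le C\Big(\mu(M)+\Delta_v+\frac{R^2+Rn_1+t}{T}\Big).$$

The proof is in Appendix A.2.

### 3.4 Guessing, validation and the proof of Theorem 1

Many guesses can share one small pool of data.

**Lemma 3.3.** *Let $1\le k\le m$ and $m\alpha_v\le9k$. Let $G$ be a set of $m$-tuples with $P_0^{\otimes m}(G)\ge1-e^{-k}/4$. Except with probability $e^{-k}$, a pool of $8m$ draws from $P$ has the following property: a random ordered $m$-tuple, drawn from it without replacement, lies in $G$ with probability at least $e^{-146k}/2$.*

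*Proof.* By (2), except with probability $e^{-k-1}$, the number $n_1$ of draws from $P_1$ is at most $16m\alpha_v+k+1\le\min\{6m,146k\}$. A random tuple is then entirely clean with probability at least $(1-n_1/(7m))^m\ge e^{-n_1}$.

Condition on which draws are clean. The expected fraction of clean tuples outside $G$ is at most $e^{-k}/4$. By Markov's inequality, this fraction exceeds $1/2$ with probability at most $e^{-k}/2$. ∎

**Algorithm 1.** Put $\iota=\log(20/\delta)$, and use whichever of the following modes has the smaller $\gamma$:
$$\text{mode A: }J=1,\ \gamma=d/k+\sqrt{dL_H};\qquad\text{mode B: }J=J_H,\ \gamma=J^2d/k .$$

1. Obtain $a_0$ from (F1), with failure probability $e^{-\iota}$. If $\gamma>\min\{d,\sqrt H\}$, return $a_0$.
2. For each scale $r=2^i\varepsilon\le1/4$ with $i\ge0$, put $N=\lceil2Jd/r\rceil$ and $R=\sqrt{J\lambda_Jd}$. Put $m=2N$ in mode A and $m=(J+2)N$ in mode B.
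   - Draw $\lceil\iota/k\rceil$ pools of size $8m$, and $\lceil2\iota e^{146k}\rceil$ independent random $m$-tuples from each.
   - Run the $J$-round fit from $a_0$ on the first $(J+1)N$ entries of each tuple.
   - Run $\mathrm{Descend}(a_J,M_J,R)$ for each tuple. Mode B uses the last $N$ entries of the tuple. Mode A uses one fresh sample of size $T=\lceil(R^2+R\iota)/r\rceil$, shared by all tuples at this scale.
   - Keep $\lceil2\iota\rceil$ independent uniform iterates of each run as candidates.
3. Apply (F5) with $\lceil(d+\iota)/\varepsilon\rceil$ fresh trajectories. Give $a_0$ weight $1/2$, and divide weight $2^{-i-2}$ equally among the candidates of scale $i$.

*Proof of Theorem 1.* Fix a nearly minimizing $v$ in advance. After rescaling $\varepsilon$ by a constant, it suffices to prove error $O(\varepsilon+\Delta_v+\gamma_k\alpha_v)$.

If step 1 returns, (F1) gives this. Otherwise $\gamma=O(\gamma_k)$ and $J\le d$. Put $E=\varepsilon+\Delta_v+\gamma\alpha_v$. Since $\mathsf h^2\le2$, we may assume $E\le1/8$. Consider the scale with $E\le r<2E$. There $m\alpha_v\le9k$. Also (F1) and the triangle inequality give $\mathsf h^2(Q_{a_0},Q_v)\le C_0\sqrt H\,r$ for a universal $C_0$. Condition on such an $a_0$.

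In mode A, let $G$ be the set of tuples satisfying the conclusion of Lemma 3.1. In mode B, require also the conclusion of Lemma 3.2 with $T=N$, $n_1=0$ and $t=10d$. In both modes $P_0^{\otimes m}(G^c)\le(J+2)e^{-10d}\le e^{-k}/4$. By Lemma 3.3, some drawn tuple lies in $G$, except with probability $2e^{-\iota}$. Fix the first one.

Its descent run has average squared Hellinger distance $O(r)$ from $Q_v$:

- In mode B, this follows from $R^2\le C_2Jd$ and $N\ge2Jd/r$.
- In mode A, the shared sample is independent of the tuple. By (2), it contains $n_1\le2T\alpha_v+\iota$ draws from $P_1$. Condition on their positions and values, and apply Lemma 3.2 with $t=\iota$. The bound is $O(r+R\alpha_v)=O(r)$, because $R=O(\sqrt{dL_H})=O(\gamma)$.

By Markov's inequality, half of the iterates are within $O(r)$. One of them is kept, except with probability $e^{-\iota}$. Its weight $\pi$ has $\log(1/\pi)=O(k+\iota+i)$, so its penalty in (F5) is $O((1+i)\varepsilon)=O(r)$. The output therefore has error $O(r)=O(E)$. The total failure probability is at most $7e^{-\iota}<\delta$.

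Scale $r$ uses $O((dL_H+\gamma\iota)/r)$ trajectories, since $J_H^2=O(L_H)$. Summing the geometric series gives the sample bound. Each scale has $2^{O(k)}\iota^{O(1)}$ runs, and Appendix A.3 shows that each run takes polynomial time. ∎

## 4 Lower bounds for proper learning

### 4.1 The instance

The context is a uniform index $i\in[d]$. At every position the two action features are $\pm e_i/2$, so $z_h=e_i$. The target tokens are independent fair bits. Only the parameter set will vary.

Choose $\tau$ with
$$48d/\sqrt H\le\tau\le d/2.\tag{4}$$
For a family $\mathcal F$ of subsets of $[d]$, define
$$K=\Big\{\theta\in[0,2\tau/d]^d:\sum_i\theta_i=\tau\Big\},$$
$$\Theta(\mathcal F)=\Big(\operatorname{conv}\big(K\cup\{\mathbf 1_S:S\in\mathcal F\}\big)+\mathbb R_+^d\Big)\cap[0,1]^d .$$
This is a nonempty polytope, and the norm bounds of Section 2.1 hold. *Flag* a trajectory if it has at least $H/2+2\sqrt H$ ones.

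**Lemma 4.1.** *(i) Every mixture over $\Theta(\emptyset)$ is flagged with probability at least $0.33$.*

*(ii) Suppose $\mathcal F$ contains a set of size at most $s$. With probability at least $9/10$, a learner with factor at most $d/(20s)$ on $\Theta(\mathcal F)$ outputs a law flagged with probability at most $1/4$.*

*Proof.* (i) Suppose a fraction $f$ of the coordinates of $\theta\in K$ are at least $\tau/(2d)$. Then $\tau\le2\tau f+\tau(1-f)/2$, so $f\ge1/3$. The same holds on $\Theta(\emptyset)$, whose points dominate points of $K$.

On such a coordinate, (4) and $\sigma'\ge1/6$ on $[0,1]$ give $\sigma(\theta_i)\ge1/2+4/\sqrt H$. By Hoeffding's inequality, that context is flagged with probability at least $1-e^{-8}$. Average over contexts and over the mixture.

(ii) The law $Q_{\mathbf 1_S}$ equals $P$ on contexts outside $S$, so $\mathrm{OPT}\le2s/d$. A successful output thus has error at most $1/5$. The target is flagged with probability at most $e^{-8}$. By the triangle inequality in $L^2$, the output is flagged with probability at most $(5^{-1/2}+e^{-4})^2<1/4$. ∎

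For $\omega\in\mathbb R^d$, let $U(\omega)$ index its $\lceil d/2\rceil$ largest entries, with ties broken by index.

**Lemma 4.2.** *Deleting from $\mathcal F$ any sets with $|S\cap U(\omega)|\ge\tau$ does not change the minimum of $\langle\omega,\cdot\rangle$ over $\Theta(\mathcal F)$.*

*Proof.* Write $\omega=\omega^+-\omega^-$. Coordinates of negative cost can always be raised to one, so the minimum equals
$$-\sum_i\omega_i^-+\min\Big\{\min_{\theta\in K}\langle\omega^+,\theta\rangle,\ \min_{S\in\mathcal F}\langle\omega^+,\mathbf 1_S\rangle\Big\}.\tag{5}$$
Let $\nu=\min_{i\in U(\omega)}\omega_i^+$. At least $d/2$ coordinates have $\omega_i^+\le\nu$. Spreading mass $\tau$ evenly over them gives a point of $K$ of cost at most $\tau\nu$. Every deleted set costs at least $\tau\nu$. ∎

### 4.2 A hidden support and the proof of Theorem 2

Put $\Gamma=\min\{d/k,\sqrt H\}\ge10^6$, $\tau=\lceil48d/\Gamma\rceil$ and $s=4\tau$. Then $48k\le\tau\le49d/\Gamma$. Hence (4) holds and $\gamma\le d/(20s)$.

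Fix the learner's samples and coins, and run it on $\Theta(\emptyset)$. Independently draw a uniform $s$-element set $S\subseteq[d]$.

A point $p$ of a convex set is the projection of $y$ exactly when it minimizes $\langle p-y,\cdot\rangle$ over that set. By Lemma 4.2, the answer $p$ to a query $y$ is therefore also correct for $\Theta(\{S\})$, unless $|S\cap U(p-y)|<s/4$. Hoeffding's inequality for sampling without replacement bounds the probability of this event by $e^{-s/8}\le e^{-24k}$.

The runs on $\Theta(\emptyset)$ and $\Theta(\{S\})$ thus coincide with probability at least $1-2^ke^{-24k}>0.99$. By averaging, this also holds for some fixed $S$. On that instance, Lemma 4.1(i) shows that with probability at least $0.99$ the output has flag probability at least $0.33$. By Lemma 4.1(ii), the learner does not have factor $\gamma$. ∎

### 4.3 Replacing the oracle by a decoder

An *$(s,\tau)$-encoding* is a random map $x\mapsto W_x\in[d]^s$ on $\{0,1\}^n$, together with a decoder. Both are constructed and evaluated in time $\mathrm{poly}(d)$, and they satisfy two conditions.

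1. For each $x$, the entries of $W_x$ are uniform and pairwise independent.
2. With probability at least $0.99$, the following holds for every $U\subseteq[d]$ of size $\lceil d/2\rceil$. Given $U$, the decoder outputs a list containing every $x$ for which fewer than $2\tau$ entries of $W_x$ lie in $U$.

**Lemma 4.3.** *Suppose an $(s,\tau)$-encoding exists with $n\le d$, (4) and $50s^2\le\tau d$. Then a learner as in Theorem 3 with factor at most $d/(20s)$ decides $n$-variable 3-SAT with bounded error in time $\mathrm{poly}(d,H)$.*

*Proof.* Let $S_x$ be the set of entries of $W_x$, and put
$$\mathcal F=\{S_x:\ x\text{ satisfies the formula and }|S_x|\ge s-\tau\}.$$

We first implement projection, assuming the event in condition 2. If $|S_x|\ge s-\tau$ and $|S_x\cap U|<\tau$, then fewer than $2\tau$ entries of $W_x$ lie in $U$. To minimize $\langle\omega,\cdot\rangle$, run the decoder on $U(\omega)$ and keep the listed assignments that meet both requirements in the definition of $\mathcal F$. Then evaluate (5) using only their sets, minimizing over $K$ by sorting. By Lemma 4.2, this gives an exact minimizer over $\Theta(\mathcal F)$.

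The Frank–Wolfe method, applied to squared distance, has objective error $O(d/j)$ after $j$ linear minimizations (Jaggi, 2013, Theorem 1). By strong convexity, $O(d/\xi^2)$ steps give a feasible point within $\xi$ of the projection. The instance is therefore explicit.

If the formula is unsatisfiable, then $\mathcal F=\emptyset$. Otherwise fix a satisfying $x$. The expected number of equal pairs in $W_x$ is at most $s^2/(2d)\le\tau/100$. Hence $S_x\in\mathcal F$ with probability at least $0.99$.

Run the learner under its time bound, and estimate the flag probability of its output from a constant number of rollouts. Accept if the estimate is below $0.29$. By Lemma 4.1, the answer is correct with probability at least $2/3$. ∎

Appendix B constructs two encodings and completes the proof of Theorem 3.

## 5 Discussion and open problems

*The iterated logarithm.* For $k>\sqrt{d/L_H}$, our bounds can differ by $O((\log^*H)^2)$. The gap disappears when the contrasts do not depend on earlier tokens (Appendix A.3), a class that includes our hard instances. We do not know whether it can be removed in general.

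*Simple parameter sets.* Our hard polytopes have efficient projections, but they are not given by short lists of inequalities. The optimal joint dependence on $d$ and $H$ for a cube or a product of simplices remains open.

*Improper learning.* An unrestricted learner fits our hard instances by generating fair bits. The results here do not decide whether such learners can improve on $\sqrt H$ polynomially.

## Appendix A. Proofs for Theorem 1

### A.1 Proof of Lemma 3.1

**One round.** Fix $a$, $M$ and $L\ge1$ with $\|a-v\|_M^2\le Ld$, and run Refit on $N$ clean trajectories. We claim that, except with probability $e^{-10d}$,
$$\mu(M')\le\mu(M)+Cd/N,\tag{6}$$
$$\|a'-v\|_{M'}^2\le Cd\log\big(2+L+LN\mu(M)/d\big)+CN\Delta_v.\tag{7}$$
In the proof, $t$ is a sufficiently large constant multiple of $d$.

Apply (F3) to the i.i.d. matrices $A_i^M$ with $R_0=M/L$, using a second batch that appears only in the analysis. Together with (2), it gives
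$$\mathbb E_{P_0}\min\{1,\operatorname{tr}(M'^{-1}A^M)\}\le Cd/N .$$
We have $A^M=A$ unless $\operatorname{tr}(M^{-1}A)>1$, an event of probability at most $\mu(M)$. This proves (6).

Let $\xi$ be the sum of $z_h(\sigma(\langle v,z_h\rangle)-y_h)$ over all $N$ prefixes. Then $\nabla F(v)=M(v-a)/L+\xi$. Since $M'\succeq M/L$, the first term has $M'^{-1}$-norm at most $\sqrt d$. Also $\nabla^2F\succeq\kappa M'$ on $\Theta$. For $u=a'-v$, the inequality $F(a')\le F(v)+1$ therefore yields
$$\tfrac\kappa2\|u\|_{M'}^2\le1+\big(\sqrt d+\|\xi\|_{M'^{-1}}\big)\|u\|_{M'}.$$
Hence $\|u\|_{M'}^2\le C(d+\|\xi\|_{M'^{-1}}^2)$.

Under $Q_v$, the retained contrasts are predictable, and their multipliers are conditionally centered and $1/2$-sub-Gaussian. For such sums, Theorem 1 of Abbasi-Yadkori et al. (2011) states that
$$\|\xi\|_{M'^{-1}}^2\le\frac14\log\frac{\det M'}{\det(M/L)}+\frac{t'}2\tag{8}$$
except with probability $e^{-t'}$. By (1), with $t'=2t+CN\Delta_v$, inequality (8) holds under $P_0$ except with probability $e^{-t}$. The arithmetic–geometric mean inequality and (2) bound its log determinant by
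$$d\log\Big(1+\frac Ld\sum_i\operatorname{tr}(M^{-1}A_i^M)\Big)\le d\log\Big(1+\frac Ld\big(2N\mu(M)+t\big)\Big).$$
This proves (7).

**Initialization.** As above, (F3) and (2) give $\mu(M_0)\le Cd/N$. Put $V=\|a_0-v\|_A^2$, so $V\le16H$. By (F2) and $dP_0/dQ_v\le4$, we have $\mathbb E_{P_0}\min\{1,V\}\le CC_0\sqrt H\,r$. Using (2) and $Nr\le3Jd$,
$$\|a_0-v\|_{M_0}^2\le4d+16H\sum_i\min\{1,V_i\}\le C_1H^2Jd=J\lambda_0d .$$
The two bounds together fail with probability at most $e^{-10d}$.

**Induction.** Each batch is independent of the earlier ones. After $j\le J$ rounds, (6) gives $\mu(M_j)\le C(j+1)d/N$. In particular, $N\mu(M_j)\le CJd$ and $\mu(M_J)\le Cr$. If $\|a_j-v\|_{M_j}^2\le J\lambda_jd$, then (7) and $N\Delta_v\le3Jd$ give
$$\|a_{j+1}-v\|_{M_{j+1}}^2\le Cd\log(2+CJ^2\lambda_j)+CJd\le C_1Jd\log(2+\lambda_j)=J\lambda_{j+1}d .$$
The constants $C$ here do not depend on $C_1$, so a large $C_1$ suffices. ∎

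### A.2 Proof of Lemma 3.2

**A converse to (F2).** For $w\in\Theta$, put $\mathcal E(w)=\mathbb E_{Q_v}\min\{1,\|w-v\|_A^2\}$. We show that
$$\mathsf h^2(Q_v,Q_w)\le10\,\mathcal E(w).\tag{9}$$
Let $Q'$ use $w$ at the positions $h$ with $\sum_{j\le h}\langle w-v,z_j\rangle^2\le1$, and $v$ afterwards. The chain rule and $\sigma'\le1/4$ give
$$\mathsf h^2(Q_v,Q')\le\mathrm{KL}(Q_v\|Q')\le\mathcal E(w)/8 .$$
The densities of $Q'$ and $Q_w$ agree where $\|w-v\|_A\le1$. Hence, by (3),
$$\mathsf h^2(Q',Q_w)\le2Q'(\|w-v\|_A>1)\le4\mathcal E(w)+\mathcal E(w)/2 .$$
The triangle inequality gives (9).

**One step.** For now, let the clean trajectories have law $Q_v$. Put $\bar\mu=\mathbb E_{Q_v}\min\{1,\operatorname{tr}(M^{-1}A)\}$. By (3) and (F4), $\bar\mu\le2\mu(M)+C\Delta_v$. Below, unmarked norms are $M^{-1}$-norms.

Write $u_i=w_i-v$ and $g_i=g(w_i,o_i)$. With sums over the positions included in $g_i$, define
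$$\xi_i=\sum_hz_h\big(\sigma(\langle v,z_h\rangle)-y_h\big),\qquad V_i=\sum_h\langle u_i,z_h\rangle^2 .$$
The bounds on $\sigma'$, Cauchy–Schwarz and $\sum_h\|z_h\|^2\le1$ give
$$\langle g_i-\xi_i,u_i\rangle\ge\kappa V_i,\qquad\|g_i-\xi_i\|\le\sqrt{V_i}/4.\tag{10}$$
Let $\mathbb E_i$ denote expectation given the earlier trajectories. Inclusion of a position is predictable. On a clean step, orthogonality of martingale increments therefore gives $\mathbb E_i\|\xi_i\|^2\le\bar\mu/4$.

Suppose some position is omitted and $V_i<1$. Then either $\operatorname{tr}(M^{-1}A)>1$ or $\|g_i\|>1$, and by (10) the latter forces $\|\xi_i\|>3/4$. On a clean step, each alternative has probability at most $\bar\mu$. Thus
$$\mathcal E(w_i)\le\mathbb E_i\min\{1,V_i\}+2\bar\mu.\tag{11}$$

**Summing the steps.** Put $Z_i=\langle g_i,u_i\rangle-\frac\kappa2\|g_i\|^2$. The projection set contains $v$, so $\|u_{i+1}\|_M^2\le\|u_i\|_M^2-2\kappa Z_i$. Consequently
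$$\sum_iZ_i\le R^2/(2\kappa).$$
Every step has $Z_i\ge-5R$, since $\|u_i\|_M\le2R$ and $\|g_i\|\le2$. Moreover, (10) and $\|g_i\|\le2$ imply $\|g_i\|^2\le4\min\{1,\|\xi_i\|^2\}+V_i/8$. Therefore
$$Z_i\ge\Big(\langle\xi_i,u_i\rangle+\frac\kappa2V_i\Big)+\frac\kappa4\min\{1,V_i\}-\min\{1,\|\xi_i\|^2\}.$$

Sum this over the clean steps. By the conditional Hoeffding lemma,
$$\mathbb E\exp\Big(-4\kappa\sum_{i\text{ clean}}\big(\langle\xi_i,u_i\rangle+\tfrac\kappa2V_i\big)\Big)\le1 .$$
The first terms therefore sum to at least $-t'/(4\kappa)$, except with probability $e^{-t'}$. Apply (2) to the other two sums. Except with probability $3e^{-t'}$,
$$\sum_{i\text{ clean}}\mathbb E_i\min\{1,V_i\}\le C(R^2+Rn_1+T\bar\mu+t').$$
By (9) and (11), a bound of the same form holds for $\sum_i\mathsf h^2(Q_v,Q_{w_i})$. The other $n_1$ steps add at most $2n_1$.

Finally take $t'=2t+CT\Delta_v+\log3$, and use (1) to return to clean trajectories of law $P_0$. ∎

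### A.3 Implementation and token-independent contrasts

We have $\lambda_j=O(L_H)$ for $j\ge1$ and $J=O(\log^*H)$, so $\prod_{j<J}J\lambda_j\le\mathrm{poly}(H)$. All eigenvalues of every $M_j$ thus lie between $1/\mathrm{poly}(H)$ and $1+4(J+1)NHd$. Projected gradient descent minimizes $F$ within additive error one in polynomial time.

For $\Pi$ we use the penalty and repair method of JZLC (Appendix A.4). Minimize over $\Theta$ the squared $M$-distance plus a large polynomial multiple of $(\|w-a\|_M-R)_+$, by projected subgradient steps. Then move the result towards $a$ until it enters the ellipsoid. This move stays in $\Theta$ and has $M$-length $(\|w-a\|_M-R)_+$, so the penalty covers the resulting change in the objective. Strong convexity gives any inverse-polynomial projection error in polynomial time. Choose this error so that the accumulated errors add at most one to $R^2$ in Appendix A.2.

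If the contrasts depend only on the context and position, then $M'$ is fixed given the contexts. Under $Q_v$, the vector $\zeta=M'^{-1/2}\xi$ then satisfies $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\|u\|_2^2/8}$. Averaging over $u\sim N(0,2I)$ gives $\mathbb Ee^{\|\zeta\|_2^2}\le2^{d/2}$. So $d+t'$ can replace the right side of (8). Mode B then works with $J=1$ and constant $\lambda_1$, which gives the factor $O(\min\{d/k,\sqrt H\})$ for all $1\le k\le d$.

## Appendix B. Proof of Theorem 3

Throughout, $d=2^b$ and the number $n$ of variables is large.

**Hashing symbols.** Both encodings first map an assignment to a list of distinct symbols from a set $\Sigma$. Each symbol $u$ is then replaced by $\psi(u,1),\dots,\psi(u,\ell)$. Here $48b\le\ell\le d$, and $\psi:\Sigma\times[\ell]\to[d]$ is uniform and $d\ell$-wise independent. Concretely, $\psi$ returns $b$ bits of a random polynomial of degree below $d\ell$ over a large enough binary field. Condition 1 of Section 4.3 follows.

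For $|U|=d/2$, call a symbol *light* if fewer than $\ell/4$ of its hash values lie in $U$. By Hoeffding's inequality, any $d$ fixed distinct symbols are all light with probability at most $e^{-d\ell/8}$.

Let $\mathcal T$ be a fixed collection of at most $d^{5d}$ sets, each of $d$ symbols. A union bound shows that, except with probability $2^dd^{5d}e^{-6bd}<0.01$,
$$\text{for every }U,\text{ no member of }\mathcal T\text{ consists entirely of light symbols.}\tag{12}$$
The decoders below halt if they collect $d$ light symbols, so they run in polynomial time even when (12) fails.

**Part (a): Parvaresh–Vardy symbols.** Let $d$ be the least power of two with $d\ge n^{3/\eta}$. Put $\Gamma=\min\{d^{1-\eta},\sqrt H\}$, which is at least $10^6$ because $\gamma\ge1$.

Choose a power of two $\beta\in[8nb,16nb)$, and let $\mathbb F$ be the field of size $\beta^2$. For large $n$ we have $48b\beta^2\le d^\eta$. Let $m$ be least with $\beta^m>d$, so that $m\le b$ and $\beta^m\le\beta d$. Fix an irreducible $E\in\mathbb F[Y]$ of degree $n$.

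View an assignment as the coefficient vector of a polynomial $f\in\mathbb F[Y]$ of degree below $n$. Put $f_j=f^{\beta^j}\bmod E$. The symbols of the assignment are
$$\big(y,f_0(y),\dots,f_{m-1}(y)\big)\in\Sigma=\mathbb F^{m+1},\qquad y\in\mathbb F .$$
Set
$$\ell=\Big\lceil\frac{768d}{\Gamma\beta^2}\Big\rceil,\qquad s=\beta^2\ell,\qquad\tau=s/16 .$$
Then $\ell\ge48b$ and $768d/\Gamma\le s\le769d/\Gamma\le d/800$. This gives (4), $50s^2\le\tau d$ and $\gamma\le d/(20s)$.

Since $|\Sigma|\le\beta^4d^2\le d^4$, we may take $\mathcal T$ to be all $d$-element subsets of $\Sigma$. By (12), fewer than $d$ symbols are light, and the decoder finds them by enumeration. By linear algebra it finds a nonzero polynomial $\Phi(Z_0,\dots,Z_{m-1})$, of degree below $\beta$ in each variable, that vanishes at the last $m$ coordinates of every light symbol. One exists because there are $\beta^m>d$ coefficients.

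Suppose fewer than $2\tau=\beta^2\ell/8$ entries of $W_x$ lie in $U$. Then more than $\beta^2/2$ of its symbols are light. The polynomial $\Phi(f_0(Y),\dots,f_{m-1}(Y))$ has that many roots and degree at most $m\beta n\le\beta^2/8$, so it is zero. Reducing modulo $E$ shows that $f$ is a root, in the field $\mathbb F[Y]/(E)$, of
$$\Phi\big(Z,Z^\beta,\dots,Z^{\beta^{m-1}}\big).$$
By uniqueness of base-$\beta$ expansions, this polynomial is nonzero. Its degree is below $\beta d$. In characteristic two, its roots can be listed in deterministic polynomial time (Berlekamp, 1970).

We thus have an $(s,\tau)$-encoding. Since $d$ and $H$ are polynomial in $n$, Lemma 4.3 places 3-SAT in BPP.

**Part (b): prefixes as symbols.** Fix any integer $D\ge1$ and put $b=\lceil n/D\rceil$. View an assignment, padded if necessary, as a string in $[d]^D$. Its symbols are its $D$ nonempty prefixes. Put
$$\Gamma=\min\{d/b,\sqrt H\},\qquad\tau=\lceil48d/\Gamma\rceil,\qquad\ell=8\tau,\qquad s=D\ell .$$
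Then $\ell\ge48b$ and $s\le392Dd/\Gamma$. The hypothesis $1\le\gamma=o(\Gamma)$ forces $\Gamma\to\infty$. For large $n$ we therefore have (4), $50s^2\le\tau d$ and $\gamma\le d/(20s)$.

Let $\mathcal T$ consist of the sets of $d$ nonempty strings that are closed under taking nonempty prefixes. Such a set can be built in $d$ steps, each choosing one of at most $d$ parents and one of $d$ letters. Hence $|\mathcal T|\le d^{2d}$.

The decoder explores the tree of strings from the root, continuing only through light nodes. The nodes it retains are closed under nonempty prefixes, so by (12) there are fewer than $d$ of them. It therefore tests at most $d^2$ nodes. If fewer than $2\tau=\ell/4$ entries of $W_x$ lie in $U$, then every prefix of $x$ is light, and the decoder finds $x$.

By Lemma 4.3, 3-SAT can be decided in time $d^C\le2^{C(n/D+1)}$ for all large $n$. The exponent $C$ depends on the learner and on $H(\cdot)$, but not on $D$. Since $D$ is arbitrary, randomized ETH is false. ∎
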